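# Learning Markov Potential Games via Online Learning of Updates: The Number of Players Costs Only Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov potential games are a standard model of multi-agent reinforcement learning, yet the known sample bounds for learning their Nash equilibria grow polynomially with the number of players $N$. The bounds for independent learners also assume that the states are well covered. We remove both restrictions. Our starting point is the view of Ahn et al. (2024) that Adam runs one online learner on the increments of each coordinate. We treat each player as a coordinate.

For a game with $S$ states, $A$ actions per player and potential range $B$, the resulting independent learners play an $\epsilon$-Nash equilibrium in all but $\tilde O(\mathrm{poly}(S,A)\,B^2/\epsilon^3)$ episodes in expectation. Here $N$ appears only inside logarithms. A shared random seed improves $B^2$ to $B$. We also prove that $\tilde\Omega(AB/\epsilon^3)$ episodes are necessary, even for centralized algorithms.

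## 1 Introduction

Let $N$ players, each with $A\ge2$ actions, play an episodic Markov game. There are $S$ states in total, arranged in layers, and an episode visits one state per layer. At each state the players act simultaneously. The rewards and the next state are drawn from an unknown distribution that depends on the state and the joint action. Rewards are nonnegative, and each player's total reward from any state onward is at most $1$.

For a joint Markov policy $\pi=(\pi_1,\dots,\pi_N)$, let $V_i(\pi)$ be the expected return of player $i$. The game is a **Markov potential game** if some function $\Phi$ satisfies

$$\Phi(\pi_i',\pi_{-i})-\Phi(\pi)=V_i(\pi_i',\pi_{-i})-V_i(\pi)\qquad\text{for all } i,\ \pi,\ \pi_i'. \tag{1.1}$$

Let $B\ge1$ be an upper bound on $\max\Phi-\min\Phi$. When all players share one reward, $B=1$ is valid for every $N$. A policy $\pi$ is **$\epsilon$-Nash** if the right side of (1.1) is at most $\epsilon$ for all $i$ and $\pi_i'$. Throughout, $\epsilon\in(0,1]$.

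Learners are **independent** if each sees only the states, its own actions and its own rewards. They know the size parameters and share an episode counter, but have no identifiers and send no messages.

Song et al. (2022) showed that coarse correlated equilibria can be learned with only logarithmic dependence on $N$. For Nash equilibria of Markov potential games, their algorithm lets the players take turns and uses $\tilde O(BSAN/\epsilon^3)$ episodes in our normalization. They proved that a factor $N$ is necessary for *pure* equilibria, which leaves the mixed case open. Alatur et al. (2024) reduced $N$ to $\sqrt N$ for independent learners, assuming exact $Q$-functions and state coverage. They left learning from samples to future work.

This paper answers the following question affirmatively.

> *Can Nash equilibria of Markov potential games be learned from a number of episodes that is polylogarithmic in $N$, by independent learners, and with no coverage assumption?*

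### 1.1 Our Approach and Main Results

There are two obstacles. Moves that help individually can hurt when made together, which is why existing analyses shrink the step size with $N$. Also, a player who explores changes the environment of every other player.

For the first obstacle we use **online learning of updates** (OLU), due to Cutkosky et al. (2023). Ahn et al. (2024) identify Adam with an instance of OLU in which every coordinate has its own one-dimensional learner. These learners never communicate, so the scheme can be run by the players of a game.

- (Section 2:) Each player chooses its increments with a learner that has **almost no regret against standing still**. Simultaneous moves then cannot lower the expected potential by more than a tiny amount. For the second obstacle, we regularize the potential so that **its approximate stationary points are approximate Nash equilibria**, with no coverage coefficient.
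- (Section 3:) We combine these ideas into an algorithm whose cost is polylogarithmic in $N$ (Theorems 3.1 and 3.2).
- (Section 4:) We prove a lower bound that matches Theorem 3.1 in $B$ and $\epsilon$ up to logarithms (Theorem 4.2).

The notation $\tilde O$ hides factors polylogarithmic in $N,S,A,B,1/\epsilon$ and the number of episodes $T$.

## 2 Players Are Coordinates

### 2.1 Choosing Policy Increments via Online Learning

Suppose that each player $i$ moves its policy in a direction $v_i$ by an increment $\Delta_i\ge0$. Let $F$ be continuously differentiable, and let $\theta$ be uniform on $[0,1]$. The fundamental theorem of calculus gives

$$F\Big(\pi+\sum_i\Delta_iv_i\Big)-F(\pi)=\sum_i\Delta_i\,\mathbb E_\theta\Big[\partial_{v_i}F\Big(\pi+\theta\sum_j\Delta_jv_j\Big)\Big]. \tag{OLU}$$

This identity has no second-order remainder, so it has no smoothness constant that could grow with $N$. For $F=\Phi$, equation (1.1) gives $\partial_{v_i}\Phi=\partial_{v_i}V_i$, which player $i$ can estimate from its own rewards. The change in potential is therefore the sum of the players' earnings in separate one-dimensional online problems.

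**Theorem 2.1** (Informal; see Theorems 3.1 and 3.2). *If each player chooses its increments by betting on the slope of a regularized potential, then play is $\epsilon$-Nash in all but $\mathrm{poly}(S,A,B)\cdot\tilde O(\epsilon^{-3})$ episodes.*

We fix the following parameters:

$$\kappa=\frac\epsilon S,\quad \mu=\frac{\epsilon}{4SA},\quad K=\Big\lceil\frac{2S}\epsilon\Big\rceil,\quad \bar p=\frac1{64SA},\quad \Gamma=1+4SA\epsilon,\quad \tau=\frac{\mu\bar p}{100NT}.$$

### 2.2 Basics of Fixed-Fraction Betting

The regrets of the players add up in (OLU), while only one player may have anything to gain. Each learner must therefore lose far less than $1/N$. Adam's learner does not offer this guarantee, so we replace it by a bettor (Kelly, 1956; Orabona and Pál, 2016).

The bettor starts at position $p_0=0$ with wealth $W_0=\tau$. At step $t$ it chooses $\Delta_t$, observes an outcome $g_t$, and updates:

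$$\Delta_t=\min\{\lambda W_{t-1},\ \bar p-p_{t-1}\},\qquad p_t=p_{t-1}+\Delta_t,\qquad W_t=W_{t-1}+\Delta_tg_t. \tag{Bet}$$

Given $0<\lambda\le1/(76\Gamma)$, set

$$L=\ln\frac2{\lambda\tau},\qquad n=\Big\lceil\frac{17L}{\lambda\mu}\Big\rceil.$$

**Lemma 2.2** (Betting is safe and fast). *Suppose that $|g_t|\le3$ for all $t$.*

1. *We have $W_t>0$, and hence $\sum_{k\le t}\Delta_kg_k\ge-\tau$, for every $t$.*
2. *If each $g_t$ has conditional mean at least $\mu/8$ and conditional variance at most $2\mu\Gamma$ given the past, then $\Pr(p_n=\bar p)\ge1/2$.*

See Appendix A for the proof. The possible loss is $\tau$, while the running time depends only on $\ln(1/\tau)$. This is how a factor $N$ becomes a factor $\ln N$.

### 2.3 A Potential Whose Stationary Points Are Equilibria

Let $d^\pi(s)$ be the probability that an episode visits $s$. Define a polynomial substitute for the logarithm:

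$$\psi(d)=\sum_{k=1}^K\frac{1-(1-d)^k}{k},\qquad \psi'(d)=\sum_{k=0}^{K-1}(1-d)^k=\frac{1-(1-d)^K}{d}.$$

For policies with positive entries, let

$$F(\pi)=\Phi(\pi)+\kappa\sum_s\psi(d^\pi(s)),\qquad \Psi(\pi)=F(\pi)+\mu\sum_{i,s,a}\ln\big(A\pi_i(a|s)\big).$$

We call the last sum the *barrier*. It is nonpositive, and it vanishes at the uniform policy $\pi^0$. Since $0\le\psi\le1+\ln K$,

$$\Psi(\pi)-\Psi(\pi^0)\le B_0:=B+\epsilon(1+\ln K). \tag{2.1}$$

A **move** of player $i$ is a pair $(s,a)$. It changes only the distribution $x=\pi_i(\cdot|s)$, in the direction

$$v=\ell\,(e_a-x),\qquad \ell=\frac{x(a)}{1+Ax(a)},$$

where $e_a$ is the point mass at $a$. The slope of the move is

$$D_i(s,a):=\partial_v\Psi(\pi)=\partial_vF(\pi)+\mu(1-2A\ell).$$

**Proposition 2.3** (Stationarity implies equilibrium). *If $D_i(s,a)\le\mu$ for all $i,s,a$, then $\pi$ is $\epsilon$-Nash.*

The reason is that the $\psi$ term acts as an exploration bonus. At a stationary point, the value of $\pi$ with this bonus bounds the value of every deviation from above.

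The slopes can also be estimated without bias. Call $K$ episodes played with one joint policy a **batch**. Suppose that player $i$ uses $x+pv$ at $s$, where $p\in[0,\bar p]$. Let $R_j$ be its return in episode $j$, and let $c(s')$ count the episodes of the batch that visit $s'$. If episode $j$ visits $s$ and the player chooses $a_j$ there, put $\xi_j=v(a_j)/(x+pv)(a_j)$. Otherwise put $\xi_j=0$. Define

$$\hat G=\frac1K\sum_{j=1}^K\xi_j\Big(R_j+\sum_{s'\text{ in episode }j}\frac{\kappa K}{c(s')}\Big). \tag{2.2}$$

This is the REINFORCE estimator with a count-based bonus.

**Lemma 2.4** (Counts give unbiased slopes). *At the joint policy played in the batch, $\mathbb E\hat G=\partial_vF$. Moreover, $|\hat G|\le2$ and $\operatorname{Var}\hat G\le2\mu\Gamma$.*

Both statements are proved in Appendix B.

### 2.4 Comparison with Previous Approaches

The table shows the dependence on $N$ and $\epsilon$, with $B,S,A$ fixed. The cited works use different horizon conventions.

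| Work | Feedback | Independent | Needs coverage | Cost |
|---|---|---|---|---|
| Song et al. (2022) | samples | no | no | $N/\epsilon^3$ |
| Leonardos et al. (2022) | samples | yes | yes | $\mathrm{poly}(N)/\epsilon^6$ |
| Ding et al. (2022); Dong et al. (2024) | samples | yes | yes | $\mathrm{poly}(N)/\epsilon^5$ |
| Mao et al. (2022) | samples | yes | yes | $\mathrm{poly}(N)/\epsilon^{4.5}$ |
| Alatur et al. (2024) | exact $Q$ | yes | yes | $\sqrt N/\epsilon^2$ iterations |
| **This work** | samples | yes | no | $\mathrm{polylog}(N)/\epsilon^3$ |

For one-state games with exact payoffs, Cen et al. (2022) obtain $\tilde O(\min\{\sqrt N,B\}B/\epsilon^4)$ iterations. Etesami (2026) and Jordan and Kamgarpour (2026) study independent learning in approximate and partially observed potential games. We know of no earlier sample bound for general Markov potential games that is polylogarithmic in $N$.

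Our regularizer has several precedents.

- Agarwal et al. (2021) analyze the policy barrier, with a guarantee that involves a distribution mismatch coefficient.
- Hazan et al. (2019) explore by maximizing concave functions of $d^\pi$, and Luo et al. (2021) use inverse-visitation bonuses.
- The function $\psi'$ appears in geometric resampling (Neu and Bartók, 2013). For a single event, the identity behind Lemma 2.4 is used by Tajwar et al. (2026).

## 3 Betting as an Independent Learning Rule

The average over $\theta$ in (OLU) can be taken in two ways. Each uses nodes $\theta_1,\dots,\theta_q\in[0,1]$ and positive weights $\omega_1,\dots,\omega_q$ that sum to one.

- **Shared seed.** Take $q=1$. At every step, $\theta_1$ is a fresh uniform number known to all players. These numbers can be drawn before play and carry no information about the game. Set $\lambda=1/(76\Gamma)$.
- **No shared randomness.** Use the Gauss–Legendre rule with $q=\lceil\log_4(64/\mu)\rceil$ nodes, which integrates polynomials of degree at most $2q-1$ exactly. Set $\lambda=1/(76\Gamma B_1)$, where $B_1=B_0+1+\ln T$.

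> **Algorithm for each player.** Start from the uniform policy, let $J=\lceil\log_2N\rceil+2$, and repeat the following *phase*.
>
> **Test.** Play the current policy for $n$ batches. For each move $(s,a)$, let $\hat D(s,a)$ be the average of (2.2), with $p=0$, plus $\mu(1-2A\ell)$.
>
> **Draw a slot.** If $\max\hat D>3\mu/4$, become a *mover*. Fix $s,x,v,\ell$ according to a maximizing move. Privately draw a slot $j\in\{1,\dots,J\}$ with $\Pr(j\le k)=2^{k-J}$.
>
> **Move.** There follow $J$ slots, each consisting of $n$ steps of $q$ batches. A player keeps its policy fixed except in its own slot, where it runs a fresh copy of (Bet). In batch $r$ of step $t$, it plays $x+(p_{t-1}+\theta_r\Delta_t)v$ at $s$ and computes $\hat G_r$. The outcome of the step is
> $$g_t=\sum_r\omega_r\hat G_r+\mu(1-2A\ell)-\frac\mu4.$$
> At the end of the slot, it adopts $x+p_nv$ at $s$.

The random slots adapt a contention-resolution device of Bar-Yehuda et al. (1992). They do not prevent collisions: on average, half of the movers land in the last slot.

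Let $\mathrm{Bad}_T$ be the number of episodes among the first $T$ in which the joint policy actually played is not $\epsilon$-Nash.

**Theorem 3.1** (Shared seed). *In every Markov potential game,*

$$\mathbb E\,\mathrm{Bad}_T=\tilde O\Big(\frac{B\,S^4A^3(1+SA\epsilon)}{\epsilon^3}\Big).$$

*The players need not know $B$.*

**Theorem 3.2** (No shared randomness). *In every Markov potential game,*

$$\mathbb E\,\mathrm{Bad}_T=\tilde O\Big(\frac{B^2S^4A^3(1+SA\epsilon)}{\epsilon^3}\Big).$$

For common-payoff games $B=1$, so the two bounds agree up to logarithms.

### 3.1 Proof Sketch of Theorems 3.1 and 3.2

The full proofs are in Appendix C. They have three steps.

1. By (OLU) and Lemma 2.2, a slot lowers $\Psi$ in expectation by at most $\tau$ per mover, however many movers collide.
2. With constant probability, the first nonempty slot contains one mover. That mover raises $\Psi$ by $\Omega(\mu\bar p)$ in expectation.
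3. By (2.1), the expected number of phases with a mover is $O(B_0/(\mu\bar p))$. In the other phases, Proposition 2.3 certifies equilibrium whenever the test is accurate.

Without the seed, quadrature is accurate as long as the total increment is small. We show that it stays small, because the total wealth cannot much exceed the available gain in $\Psi$.

## 4 Implications for Sample Complexity

Choosing $T$ to be three times the bound of Theorem 3.1 gives the following.

**Corollary 4.1.** *For some $T=\tilde O(BS^4A^3(1+SA\epsilon)/\epsilon^3)$, the policy played in a uniformly random episode among the first $T$ is $\epsilon$-Nash with probability at least $2/3$.*

The range $B$ can itself grow with $N$, so it matters whether this factor is needed. It is, even with one state.

**Theorem 4.2** (Lower bound). *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, let $1\le B\le2^{1/\sqrt\epsilon}$ be an integer, and let $N\ge B/\epsilon$. Consider an algorithm that chooses all actions and observes all rewards. If it outputs an $\epsilon$-Nash policy with probability at least $2/3$ in every one-state potential game of range at most $B$, then its episode budget is at least*

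$$\frac{c\,AB}{\epsilon^3\ln^3(1/\epsilon)}.$$

The proof is in Appendix D. For fixed $S$ and $A$, the sample complexity in this regime is therefore $\tilde\Theta(B/\epsilon^3)$. Together with the lower bound of Song et al. (2022), our results also separate mixed from pure equilibria. In common-payoff games, the former cost $\mathrm{polylog}(N)$ episodes and the latter cost $\Omega(N)$.

## 5 Conclusion and Discussion

Running one online learner per player removes the polynomial cost of having many players, and a count-based potential removes the need for coverage. Three questions remain open.

- **States and actions.** We do not claim that the exponents of $S$ and $A$ are optimal. Theorem 3.1 improves on taking turns once $N$ exceeds $S^3A^2(1+SA\epsilon)$, up to logarithms.
- **The shared seed.** We do not know whether the extra factor $B$ in Theorem 3.2 is necessary.
- **Function approximation.** Identity (OLU) holds for any smooth parametrization, but our regularizer is tabular.

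## A Analysis of the Bettor (Lemma 2.2)

Since $|\Delta_tg_t|\le3\lambda W_{t-1}\le W_{t-1}/2$, the wealth stays positive. This proves part 1.

For part 2, let $\bar g\ge\mu/8$ be the conditional mean of $g_t$. Its conditional second moment is at most $3\bar g+2\mu\Gamma\le19\Gamma\bar g$. For $|y|\le1/2$ we have $1/(1+y)\le1-y+2y^2$. Thus

$$\mathbb E\Big[\frac1{1+\lambda g_t}\,\Big|\,\text{past}\Big]\le1-\lambda\bar g+38\lambda^2\Gamma\bar g\le1-\frac{\lambda\mu}{16}.$$

Let $E_t=\{p_t<\bar p\}$. These events decrease with $t$, and on $E_t$ we have $W_t=W_{t-1}(1+\lambda g_t)$. By induction,

$$\mathbb E[\mathbf 1_{E_t}/W_t]\le e^{-t\lambda\mu/16}/\tau.$$

On $E_n$ we also have $\lambda W_{n-1}<1$. Therefore

$$\Pr(E_n)\le\frac1\lambda\,\mathbb E\Big[\frac{\mathbf 1_{E_{n-1}}}{W_{n-1}}\Big]\le\frac{e^{-L}}{\lambda\tau}=\frac12.\qquad\blacksquare$$

## B Analysis of the Regularized Potential

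An episode visits each state at most once. Hence $V_i(\pi)$ and $d^\pi(s')$ are polynomials that are affine in each block $\pi_j(\cdot|s)$. The same holds for $\Phi$, as one sees by applying (1.1) to one player at a time.

For a move $(s,a)$, put $u(a')=v(a')/x(a')$. Then

$$u(a)=\frac{1-x(a)}{1+Ax(a)}\in[0,1],\qquad u(a')=-\ell\in\Big[-\frac1{A+1},0\Big]\quad\text{for }a'\ne a.$$

Direct computation gives

$$\sum_{a'}u(a')=1-2A\ell,\qquad\sum_{a'}u(a')^2\le2,\qquad\sum_{a'}x(a')u(a')^2=\ell^2\,\frac{1-x(a)}{x(a)}\le\frac1{4A}.$$

For $p\in[0,\bar p]$, we have $x+pv=x(1+pu)$ entrywise, with $1+pu\ge1/2$. So policies stay positive. The score $\xi$ is either $0$ or an entry of $u/(1+pu)$, which yields

$$|\xi|\le1,\qquad\mathbb E\xi^2\le\frac1{2A}. \tag{B.1}$$

The derivative of the barrier along the move satisfies

$$\mu\sum_{a'}\frac{u(a')}{1+pu(a')}\ge\mu(1-2A\ell)-4\mu p\ge\mu(1-2A\ell)-\frac\mu{16}. \tag{B.2}$$

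### B.1 Proof of Proposition 2.3

**Step 1: Slopes and advantages.** Fix $i$ and write $d=d^\pi$. With $\pi_{-i}$ fixed, player $i$ faces a Markov decision process. Add the fixed bonus $b(s)=\kappa\psi'(d(s))$ to its reward at each state $s$. Let $\tilde V$ and $\tilde Q$ be the value functions of $\pi_i$ with this bonus, so that

$$\tilde Q(s,a)=b(s)+\mathbb E[r_i+\tilde V(s')\mid s,a].$$

The chain rule and (1.1) give $\partial_vF=\ell\,d(s)(\tilde Q(s,a)-\tilde V(s))$. Hence $D_i(s,a)\le\mu$ is equivalent to

$$d(s)\big(\tilde Q(s,a)-\tilde V(s)\big)\le2\mu A=\kappa/2. \tag{B.3}$$

**Step 2: Optimism.** Let $V^*$ be the optimal value function without the bonus. We show that $\tilde V\ge V^*$ by backward induction over the layers. Both vanish after the last layer. Since $(1-d)^K\le1/(1+Kd)$, we have $\psi'(d)\ge K/(1+Kd)$.

- If $d(s)\le1/K$, then $\tilde V(s)\ge b(s)\ge\kappa K/2\ge1\ge V^*(s)$.
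- If $d(s)>1/K$, then $b(s)\ge\kappa/(2d(s))$. By (B.3), every action $a$ satisfies
$$\tilde V(s)\ge\tilde Q(s,a)-b(s)\ge\mathbb E[r_i+V^*(s')\mid s,a].$$
Maximizing over $a$ gives $\tilde V(s)\ge V^*(s)$.

**Step 3: The cost of the bonus.** Average over the initial state and use $d\,\psi'(d)\le1$. The best-response value is at most

$$V_i(\pi)+\sum_sd(s)b(s)\le V_i(\pi)+\kappa S=V_i(\pi)+\epsilon.\qquad\blacksquare$$

### B.2 Proof of Lemma 2.4

Differentiating trajectory probabilities gives

$$\mathbb E[\xi_jR_j]=\partial_vV_i=\partial_v\Phi,\qquad\mathbb E[\xi_j\mathbf 1\{j\text{ visits }s'\}]=\partial_vd(s').$$

Condition on episode $j$, and suppose that it visits $s'$. Then $c(s')-1$ is binomial with parameters $K-1$ and $d=d(s')$. Therefore

$$\mathbb E\Big[\frac K{c(s')}\,\Big|\,\text{episode }j\Big]=K\int_0^1(1-d+dy)^{K-1}\,\mathrm dy=\psi'(d).$$

Summing over $s'$ proves unbiasedness.

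By (B.1), the return part of $\hat G$ has modulus at most $1$ and variance at most $1/(2AK)\le\mu$. The bonus part is $\kappa$ times a sum, over the visited states, of averages of scores. Its modulus is thus at most $\kappa S=\epsilon$. Hence $|\hat G|\le2$ and $\operatorname{Var}\hat G\le2\mu+2\epsilon^2=2\mu\Gamma$. $\blacksquare$

## C Analysis of the Algorithm

At most $T$ phases begin within the first $T$ episodes, and we analyze each to its end. During a slot, we evaluate $F$ and $\Psi$ at the policy given by the movers' current positions.

### C.1 Proof of Theorem 3.1

**Step 1: Collisions are harmless.** Consider one step of a slot. Write $\Delta_i,g_i,\ell_i$ for the quantities of mover $i$, and put $M=\sum_i\Delta_i$. Let $\bar G_i$ and $\bar g_i$ be the conditional means of $\sum_r\omega_r\hat G_{i,r}$ and $g_i$ given the past. The increments are fixed before $\theta_1$ is used. So (OLU) and Lemma 2.4 show that $F$ changes by exactly $\sum_i\Delta_i\bar G_i$. We use only the weaker bound

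$$F_{\rm new}-F_{\rm old}\ge\sum_i\Delta_i\bar G_i-\frac{\mu M}8. \tag{C.1}$$

Adding the change in the barrier, bounded by (B.2), gives

$$\Psi_{\rm new}-\Psi_{\rm old}\ge\sum_i\Delta_i\bar g_i+\frac{\mu M}{16}. \tag{C.2}$$

Sum over the steps and apply part 1 of Lemma 2.2. In expectation, a slot lowers $\Psi$ by at most $\tau$ per mover.

**Step 2: Tests are accurate.** Call a test *accurate* if all $NSA$ estimates are within $\mu/4$ of the true slopes. By Lemma 2.4, Bernstein's inequality and a union bound, a test is inaccurate with probability at most

$$2NSA\exp\Big(-\frac{n\mu}{80\Gamma}\Big)\le2NSA\,e^{-L}\le\frac1T.$$

After an accurate test, every mover has chosen a move of slope at least $\mu/2$. If there are no movers, all slopes are at most $\mu$. In that case the whole phase plays one policy, which is $\epsilon$-Nash by Proposition 2.3.

**Step 3: A lone mover makes progress.** Suppose that the test is accurate and the first nonempty slot contains exactly one mover. The joint policy is then unchanged since the test.

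Along the move, $\Phi$ is affine in $p$. Also $d_p(s')=d_0(s')+p\,e(s')$, where $|e(s')|\le d_0(s')$ by (B.1). States with $d_0(s')=0$ contribute nothing, and $|\psi''(d)|\le d^{-2}$ for $d>0$. Thus

$$\Big|\frac{\mathrm d^2F}{\mathrm dp^2}\Big|\le\frac{\kappa S}{(1-\bar p)^2}\le2\epsilon.$$

The slope of $F$ therefore falls by at most $2\epsilon\bar p=\mu/8$ on $[0,\bar p]$. Given the past and the nodes of step $t$, the outcome $g_t$ has mean at least $\mu/2-\mu/8-\mu/4=\mu/8$. It also has variance at most $2\mu\Gamma$ and modulus at most $3$. By Lemma 2.2, $p_n=\bar p$ with probability at least $1/2$.

By (B.2), the slope of $\Psi$ is at least $\mu/2-\mu/8-\mu/16\ge\mu/4$ on the whole segment. So the slot raises $\Psi$ by at least $\mu\bar p/8$ in expectation.

**Step 4: Lone movers are common.** Suppose that there are $k\ge1$ movers. By the choice of $J$, some $j\in\{1,\dots,J\}$ makes $y=2^{j-J}$ satisfy $ky\in(1/4,1/2]$. Exactly one mover draws a slot at most $j$ with probability

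$$ky(1-y)^{k-1}\ge ky(1-ky)\ge\frac3{16}.$$

Hence, after an accurate test that produces a mover, the expected gain of the phase is at least

$$\frac3{16}\cdot\frac{\mu\bar p}8-N\tau\ge\frac{\mu\bar p}{80}.$$

After an inaccurate test, Step 1 bounds the expected loss by $N\tau\le\mu\bar p/100$.

**Step 5: Counting.** The expected number of inaccurate tests is at most one. Sum the gains over the phases and use (2.1). The expected number of phases with a mover or an inaccurate test is at most $80B_0/(\mu\bar p)+2$. Each phase lasts $Kn(1+Jq)$ episodes, so

$$\mathbb E\,\mathrm{Bad}_T\le\Big(\frac{80B_0}{\mu\bar p}+2\Big)Kn(1+Jq)=O\Big(\frac{B_0S^4A^3\,LJq}{\lambda\epsilon^3}\Big). \tag{C.3}$$

Substituting $q=1$ and $1/\lambda=76\Gamma$ proves the theorem. $\blacksquare$

### C.2 Proof of Theorem 3.2

**Step 1: Inequality (C.1) holds whenever $M\le1/16$.** Assume $M>0$, and let $\pi$ be the policy before the step. Consider the polynomial $f(z)=F(\pi+z\sum_i\Delta_iv_i)$ for complex $z$ with $|z|\le1/(4M)$.

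The perturbation multiplies the probability of each trajectory by $\prod_i(1+z\Delta_i\xi^{(i)})$, where $\xi^{(i)}\in[-1,1]$ is the score of mover $i$. This product is within $e^{1/4}-1<1/3$ of $1$. Thus $|d_z(s)-d_0(s)|\le d_0(s)/3$ for every state.

If $d_0(s)>0$, every $w$ on the segment from $d_0(s)$ to $d_z(s)$ satisfies $|1-w|\le1-2d_0(s)/3$. Hence $|\psi'(w)|\le3/(2d_0(s))$. The $\psi$ part of $f$ therefore changes by at most $\kappa S/2\le1/2$.

For $\Phi$, perturb the movers one at a time. Identity (1.1) is polynomial in their positions, so it extends to complex positions. Mover $i$ then changes $\Phi$ by at most $|z|\Delta_ie^{1/4}$, and the total is at most $1/2$.

We conclude that $|f(z)-f(0)|\le1$ on the disc. By Cauchy's estimate, the coefficient of $z^k$ in $f$ has modulus at most $(4M)^k$ for $k\ge1$.

The quadrature rule integrates $kz^{k-1}$ exactly for $k\le2q$, and with error at most $k$ otherwise. By Lemma 2.4, $\sum_i\Delta_i\bar G_i=\sum_r\omega_rf'(\theta_r)$. Therefore

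$$\Big|f(1)-f(0)-\sum_i\Delta_i\bar G_i\Big|\le\sum_{k>2q}k(4M)^k\le4M\sum_{k>2q}2^{1-k}=8M\,4^{-q}\le\frac{\mu M}8.$$

**Step 2: The total increment stays small.** For the analysis, halt the process before the first step at which the movers of the current slot hold total wealth above $B_1$. Every executed step has $M\le\lambda B_1=1/(76\Gamma)$, so (C.2) holds for it.

For each executed step, let $X=\sum_i\Delta_i(g_i-\bar g_i)$. This variable has conditional mean zero, and $|X|\le4M\le1$. By Minkowski's inequality, its conditional variance is at most $2\mu\Gamma M^2\le\mu M/16$. Let

$$Z=\sum_{\text{executed steps}}\Big(X-\frac{\mu M}{16}\Big).$$

Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $e^Z$ is a supermartingale starting at $1$.

Suppose that the process halts. All wealths are positive, and the initial wealths of all bettors sum to at most $NT\tau\le1$. Summing (C.2) over the executed steps and using (2.1) gives

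$$B_0\ge\sum_{\text{executed steps}}\ \sum_i\Delta_ig_i-Z>B_1-1-Z.$$

So $Z>\ln T$. By Ville's inequality, halting has probability at most $1/T$.

**Step 3: Counting.** Step 1 of Appendix C.1 remains valid for a slot cut short by halting, since wealth is positive at all times. A lone mover has wealth at most $\tau+3\bar p<B_1$ and cannot cause a halt. The remaining steps therefore apply to every phase that begins before the halt, and (C.3) bounds the contribution of these phases.

The halting event adds at most $T\cdot(1/T)=1$ to $\mathbb E\,\mathrm{Bad}_T$. Substituting $q=O(\ln(1/\mu))$ and $1/\lambda=76\Gamma B_1$ proves the theorem. $\blacksquare$

## D Proof of the Lower Bound (Theorem 4.2)

We combine a hidden chain, in the spirit of Arjevani et al. (2023), with the change-of-measure argument of Auer et al. (2002).

**Step 1: The game.** Let $m$ be the largest integer with $32m(2+\ln m)\epsilon\le1$. Then $m=\Theta(1/(\epsilon\ln(1/\epsilon)))$ and $Bm\le N$. For small $\epsilon_0$, we also have $B\le2^{m/8}$.

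Arrange $Bm$ players in $B$ blocks of length $m$. The remaining players have constant rewards and no influence. Draw a hidden string $z$ uniformly from $[A]^{B\times m}$.

For a joint action $a$, let $h_b(a)$ be the length of the longest prefix of block $b$ that agrees with $z$. Block $b$ is *solved* if $h_b=m$. Set $h_0=m$, and define

$$\phi_b(a)=\mathbf 1\{h_{b-1}(a)=m\}\,\frac{h_b(a)}m\quad(1\le b\le B),\qquad\phi_{B+1}=0.$$

Each episode draws independent variables $Y_b\sim\mathrm{Bernoulli}(1/4+\phi_b/2)$. The players in block $b$ receive $(Y_b+Y_{b+1})/2$. Since block $b$ affects only $\phi_b$ and $\phi_{b+1}$, the function $\frac14\sum_b\phi_b$ is a potential. Its range is at most $B$. We let the algorithm observe every $Y_b$.

**Step 2: An $\epsilon$-Nash policy solves each block with probability at least $1/2$.** Assume this for block $b-1$. Let $x_k$ be the probability that player $(b,k)$ plays $z_{b,k}$. Correcting an action never decreases any $\phi_{b'}$. Hence switching to $z_{b,k}$ gains this player at least

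$$\frac{1-x_k}{8m}\sum_{j=k}^m\ \prod_{k'\le j,\ k'\ne k}x_{k'}.$$

Suppose that $\prod_{k\le k^*}x_k<1/2$ for some $k^*$, and take the first such index. For $k\le k^*$, the sum above is at least $\frac12\max\{1,k^*-k\}$. The equilibrium condition then gives $1-x_k\le16m\epsilon/\max\{1,k^*-k\}$. Therefore

$$\frac12<\sum_{k\le k^*}(1-x_k)\le16m\epsilon(2+\ln m)\le\frac12,$$

a contradiction.

Now let the algorithm play its output four more times, and let $T$ be its resulting budget. It solves block $B$ in some episode with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. We may assume that $T\le ABm^3$, since otherwise we are done.

**Step 3: A reference game.** Let $\sigma_b$ be the first episode that solves some block $b'\ge b$, with $\sigma_b=\infty$ if there is none. Put $\sigma_0=0$. These times are nondecreasing in $b$.

Fix $b\in\{1,\dots,B\}$ and $k\le m/2$. An episode is a *trial* if $h_{b-1}=m$ and $h_b\ge k-1$. A trial is a *$(b,k)$-miss* if it precedes $\sigma_b$ and has $h_b=k-1$. Such a miss lies in $[\sigma_{b-1},\sigma_b)$, so each episode is a miss for at most one pair $(b,k)$.

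Let $\mathbb P$ be the law of the true interaction, including $z$. Let $\mathbb Q$ be its law when $h_b$ is replaced by $\min\{h_b,k-1\}$ in $\phi_b$, and all later $\phi_{b'}$ are set to zero. Under $\mathbb Q$, the symbols of $z$ from position $(b,k)$ onward are independent of the actions and the earlier symbols. Thus, for small $\epsilon_0$,

$$\mathbb Q(\sigma_b\le T)\le TBA^{-m/2}\le2m^32^{-m/4}\le\frac1{40}. \tag{D.1}$$

**Step 4: Change of measure.** Put $n_0=\lfloor Am^2/1600\rfloor$. Let $\zeta$ be the minimum of $T$, $\sigma_b$ and the time of the $n_0$-th trial. Consider the record consisting of $z$, the actions up to time $\zeta$, and the observations before time $\zeta$.

Before $\zeta$, the two games differ only in $Y_b$, and only in trials. There the means lie in $[1/4,3/4]$ and differ by $(h_b-k+1)/(2m)$. A trial therefore contributes at most $4(h_b-k+1)^2/(3m^2)$ to the KL divergence.

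Under $\mathbb Q$, condition on the actions and the earlier symbols. Each trial then satisfies

$$\mathbb E(h_b-k+1)^2\le\sum_{j\ge1}(2j-1)A^{-j}\le\frac6A.$$

By the chain rule, $\mathrm{KL}(\mathbb Q\|\mathbb P)$ on the record is at most $8n_0/(Am^2)\le1/200$. By Pinsker's inequality, the total variation distance is at most $1/20$.

**Step 5: Counting misses.** Consider two events determined by the record:

- $E_1$ is the event that $\zeta=\sigma_b$.
- $E_2$ is the event that $\zeta$ is the time of the $n_0$-th trial, and that player $(b,k)$ plays $z_{b,k}$ in more than half of these trials.

By (D.1), $\mathbb Q(E_1)\le1/40$. At most one action can be played in more than half of the trials, so $\mathbb Q(E_2)\le1/A\le1/2$. Hence, with $\mathbb P$-probability at least

$$\frac58-\frac1{40}-\frac12-\frac1{20}=\frac1{20},$$

we have $\sigma_B\le T$ while neither event occurs. In that case $\zeta<\sigma_b\le T$. So $n_0$ trials precede $\sigma_b$, and at least half of them are misses.

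The expected number of $(b,k)$-misses is thus at least $n_0/40$. Summing over the pairs $(b,k)$ gives

$$T\ge B\Big\lfloor\frac m2\Big\rfloor\frac{n_0}{40}=\Omega(ABm^3)=\Omega\Big(\frac{AB}{\epsilon^3\ln^3(1/\epsilon)}\Big).\qquad\blacksquare$$
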